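# The Price of Agreement: Gradient Complexity of Distributed Optimization with Two-Dimensional Local Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gradient-Consensus algorithm of Khatana, Saraswat, Patel and Salapaka evaluates all local gradients within a prescribed distance $\varepsilon$ of a common point. In this article, we ask what this guarantee costs in gradient steps, even when communication is free. We consider $n$ smooth convex costs, each depending on a known $r$-dimensional projection of the decision variable and accessed through values and gradients. Let $R$ bound the norm of a minimizer, let $L_f$ bound the sum of the smoothness constants, let $\tau$ be the target accuracy, and put $Q=L_fR^2/\tau$.

For $r=2$ we give a deterministic algorithm that takes $\min\{(R/\varepsilon)^{2/5},Q^{1/5}\}$ steps, up to a power of $\log(nQ)$. We prove a matching lower bound $\Omega((R/\varepsilon)^{2/5})$ for randomized algorithms, in the worst case over the dimension, whenever $n$ and $Q$ are at least $(R/\varepsilon)^{10}$. For $r=1$, exact agreement is compatible with $O(\log^2(nQ))$ steps. For $r=3$ and polynomially large $n$ and $Q$, at least $\Omega((R/\varepsilon)^{1/2})$ steps are needed.

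## 1. Introduction

In this article, $n$ agents on a strongly connected directed graph cooperate to solve

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad f(x)=\sum_{i=1}^n f_i(x), \tag{1}$$

where only agent $i$ can evaluate the convex function $f_i$. Khatana et al. [1] argue that the agents' estimates should agree during the whole run. Their `GradConsensus` algorithm follows each gradient step with a finite-time consensus protocol, so all gradients are evaluated within a chosen tolerance of a common point. For convex costs they state a Q-linear rate, counted in gradient steps, down to an error proportional to the tolerance. The contraction factor tends to one as the tolerance shrinks. This raises a question: can a small tolerance itself force more gradient steps?

For unrestricted smooth convex costs, the question is hidden by a larger obstacle. Nesterov's method [2] uses $O(Q^{1/2})$ steps at common points. In high dimension this is optimal with or without agreement, since one agent may hold a worst-case function. Accelerated methods with inner consensus loops [3] attain this count. Network lower bounds such as [4], [5] charge for communication and place no constraint on agreement.

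The question becomes visible when each cost is simple, as in the following examples.

i) *Multi-robot systems.* A cost on the relative position of two robots depends on two linear forms in the plane, and on three in space.

ii) *Logistic regression.* The loss of one sample depends on one linear form with two classes, and on two with three classes.

Low-dimensional components are known to help. Hochbaum and Shanthikumar [6] solve separable convex programs through piecewise linear approximations. For components depending on $d_i$ coordinates, Dong et al. [7] need $\tilde O(\sum_i d_i)$ sequential queries, a number that grows linearly with $n$. The closest result involving a radius is due to Carmon et al. [8]. They show that $\tilde\Theta((R/\varepsilon)^{2/3})$ calls are optimal for an oracle that minimizes a general convex function over a ball of radius $\varepsilon$. We know of no earlier lower bound on the gradient steps caused by agreement.

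The main contributions of this article, all in the model of Subsection 1.1, are as follows.

1. For two-dimensional costs we give an algorithm with $\tilde O(\min\{(R/\varepsilon)^{2/5},Q^{1/5}\})$ gradient steps (Theorem 3.1). On this class it improves both the ball-oracle exponent $2/3$ and Nesterov's exponent $1/2$. The second improvement holds even under exact agreement.
2. We prove that the exponent $2/5$ is optimal when $n,Q\ge(R/\varepsilon)^{10}$ (Theorem 4.1 and Corollary 4.1). No amount of communication removes this cost.
3. We show that the exponent depends on the local dimension. It is zero for $r=1$ (Theorem 3.2), and at least $1/2$ for $r=3$ when $n$ and $Q$ are polynomially large (Theorem 4.1).

The algorithm builds on level methods [9], [10], and its step count uses a Hölder argument of the kind found in [8]. The lower bound borrows three ideas: a chain function with flat regions [11], a "wall" that makes distant queries uninformative [12], and pointer chasing [13]. Here each wall has to fit in the same plane as the feature it hides.

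Section 2 presents the algorithm and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 concludes. The Appendix contains two sampling lemmas.

### 1.1 Definitions and Notations

**Definition 1** (*$r$-dimensional instance*). An instance of (1) is $r$-dimensional if $f_i(x)=\phi_i(A_ix)$, where:

- $A_i\in\mathbb R^{r\times p}$ has orthonormal rows;
- $\phi_i:\mathbb R^r\to\mathbb R$ is convex with $L_{f_i}$-Lipschitz gradient, and $\sum_iL_{f_i}\le L_f$;
- $f$ attains its minimum $f^*$ at a point of $\mathcal X=\{x:\|x\|\le R\}$.

The matrices $A_i$ and the numbers $L_f,R$ are known. The functions $\phi_i$ are unknown.

**Definition 2** (*$\varepsilon$-agreeing algorithm*). In one *gradient step*, the algorithm chooses a common point $\bar x\in\mathbb R^p$ and points $x^i$ with $\|x^i-\bar x\|\le\varepsilon$. It receives $f_i(x^i)$ and $\nabla f_i(x^i)$ for all $i$. Its choices and its output $\hat x$ may depend arbitrarily on all earlier answers and on random bits.

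`GradConsensus` is $\varepsilon$-agreeing whenever its tolerances are at most $\varepsilon$. A method that reports agreed estimates but evaluates gradients elsewhere is outside this definition.

We say that agent $i$ *samples* $y\in\mathbb R^r$ when it obtains $\phi_i(y)$ and $\nabla\phi_i(y)$. It can sample any $y$ within $\varepsilon$ of $A_i\bar x$, by taking $x^i=\bar x+A_i^\top(y-A_i\bar x)$.

Throughout, $0\le\varepsilon\le R$, with $R/0=\infty$. The goal is $f(\hat x)-f^*\le\tau$, and we put

$$Q=L_fR^2/\tau\ge1,\qquad \Lambda=\log(4nQ).$$

Norms are Euclidean unless marked. Constants in $O(\cdot)$ are absolute, and in our bounds $\tilde O$ hides powers of $\Lambda$. For a convex function $g$ and $b>0$, write $\tilde g(y,b)=b\,g(y/b)$. This perspective function is positively homogeneous and subadditive.

## 2. An Algorithm for Two-Dimensional Costs

Let $r=2$. We fix the parameters

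$$H=\lceil\log_2Q\rceil+5,\quad \nu=\frac{R}{\sqrt{64(H+1)Q}},\quad \bar\varepsilon=\max\{\varepsilon,\nu\},\quad \theta=\bar\varepsilon^{3/5}R^{2/5},$$

$$\eta=\frac1{14},\quad \gamma=\frac1{4H},\quad h=\frac\gamma{30},\quad \rho=\frac{L_f\nu^2}{n},\quad \rho_i=\rho+L_{f_i}\nu^2 .$$

The $\rho_i$ appear only in the analysis. Direct calculation gives

$$\bar\varepsilon\le\theta\le R,\qquad \log_2\frac R\theta\le\frac3{10}(6+2H)\le H,\qquad (H+1)\sum_i\rho_i\le\frac\tau{32}. \tag{2}$$

For $0<\alpha\le1$, Lemma 6.1 provides a set $\mathcal W_\alpha\subset\mathbb R^p$ of $O(\alpha^{-1}\log(2n/\alpha))$ vectors with the following property. For every $i$ and every nonzero $y\in\mathbb R^2$, some $w\in\mathcal W_\alpha$ satisfies

$$1\le\|A_iw\|\le6/5,\qquad \angle(A_iw,y)\le\alpha. \tag{3}$$

The algorithm maintains a *certificate*, consisting of a point $c\in\mathcal X$ and affine functions $\ell_i\le\phi_i$. With $\ell(x)=\sum_i\ell_i(A_ix)$, its *gap* is

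$$G=f(c)-\min_{\mathcal X}\ell\ \ge\ f(c)-f^*.$$

Initially $\ell_i$ is the tangent plane at the origin and $c$ minimizes $\ell$ on $\mathcal X$, so $G\le L_fR^2/2$. Each *phase* reduces the gap.

At the start of a phase, translate coordinates so that $c=0$, and shift function values so that $\min_{\mathcal X}\ell=0$. Put $g_i=\phi_i-\ell_i\ge0$. Then

$$f(x)=\ell(x)+\sum_ig_i(A_ix),\qquad f(0)=G,\qquad \ell(x)\ge0\ \text{ and }\ \|x\|\le2R\ \text{ on }\mathcal X.$$

The *model* $m_i$ is the maximum of zero and the tangent planes of $g_i$ at the points sampled so far in the phase. It increases over time and satisfies $0\le m_i\le g_i$. By smoothness,

$$g_i(q)\le m_i(q)+\rho_i\quad\text{if $q$ is within $\nu$ of a sampled point.} \tag{4}$$

### 2.1 The `Survey` Protocol

This protocol lets all agents explore out to distance of order $\theta$ together.

First, every agent samples the origin. Let $\alpha=\bar\varepsilon/(15\theta)$. For each radius $d=12\theta(2/3)^k\ge\nu$, $k=0,1,\dots$, and each $w\in\mathcal W_\alpha$, hold the common point at $\bar x=dw$. Each agent with $1\le\|A_iw\|\le6/5$ examines the segment of half-length $\bar\varepsilon$ that is centered at $dA_iw$ and perpendicular to $A_iw$.

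- If $\bar\varepsilon=\nu$, it samples only the midpoint.
- Otherwise $\bar\varepsilon=\varepsilon$. It samples the endpoints and bisects every piece until that piece is *settled*.

A piece is settled if its length is at most $\nu$. It is also settled if the derivative of $g_i$ along it does not strictly change sign and the endpoint values of $g_i+\rho$ are within a factor $1+\eta$. Agents with nothing to examine evaluate at $\bar x$.

### 2.2 The `SurveyLevel` Algorithm

Define the grids

$$\Xi=h\mathbb Z\cap[-29,29],\qquad Z=\Big(\{0\}\cup\{\pm\tfrac\nu2(1+h)^k:k\ge0\}\Big)\cap[-28R,28R].$$

**Algorithm 1** (one phase of `SurveyLevel`, repeated while $G>\tau$).

Run `Survey`. Set $x_0=z_0=0$, $B_0=0$ and $\beta_0=\infty$. For $t=1,2,\dots$:

1. Let $m_i^t$ be the current models, and let
$$\mathcal K_t=\Big\{x\in\mathcal X:\ \ell(x)+\sum_im_i^t(A_ix)\le G/2\Big\}.$$
2. If $\mathcal K_t$ is empty, choose convex combinations $\ell_i'$ of the affine pieces of $m_i^t$ such that $\ell(x)+\sum_i\ell_i'(A_ix)>G/2$ on $\mathcal X$. They exist by the minimax theorem. Replace $\ell_i$ by $\ell_i+\ell_i'$ and end the phase.
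3. Otherwise, let $x_t$ be the point of least norm in $\mathcal K_t$, and set
$$\beta_t=\min\Big\{2\beta_{t-1},\ \frac{\theta}{\|x_t-x_{t-1}\|},\ \frac14-B_{t-1}\Big\},\quad B_t=B_{t-1}+\beta_t,\quad z_t=z_{t-1}+\beta_tx_t.$$
4. If $B_t=1/4$, replace $c$ by $z_t$ and end the phase.
5. Evaluate all costs, in exact agreement, at each point $\xi z_t+\zeta w$ with $\xi\in\Xi$, $\zeta\in Z$ and $w\in\mathcal W_{1/2}$.

**Remark 1.** On a directed graph of diameter $D$, agents with identifiers can flood their answers in $D$ communication steps after each gradient step. They then all perform the same computation. We make no claim about message length or arithmetic cost. The common points may lie far outside $\mathcal X$, which the lower bound also allows.

## 3. Convergence Analysis for `SurveyLevel`

We bound the length of a phase and then show that it reduces the gap by a constant factor. When an agent is fixed, we drop the index from $A_i$, $g_i$ and $m_i$.

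### 3.1 Supporting Lemmas

**Lemma 3.1.** *`Survey` takes $O(\Lambda^4\theta/\bar\varepsilon)$ gradient steps. Afterwards, for each agent and each $\|y\|\le6\theta$, there is $b\in[1/4,1/2]$ with*

$$\tilde g(y,b)\le(1+\eta)\tilde m(y,b)+\rho_i .$$

**Proof.** Every examined point $q$ has $\|q\|\le16R$. Since $g\ge0$, we have $\|\nabla g(0)\|^2\le2L_fg(0)$. Hence

$$g(q)\le2g(0)+L_f\|q\|^2=O(L_fR^2).$$

By convexity, $\log(g+\rho)$ therefore has total variation $O(\Lambda)$ on a segment.

At a given bisection depth, at most one piece has a strict sign change. Every other unsettled piece uses more than $\log(1+\eta)$ of this variation. There are $O(\Lambda)$ depths, so a segment needs $O(\Lambda^2)$ samples. There are $O(\Lambda)$ radii and $O(\Lambda\theta/\bar\varepsilon)$ vectors $w$, which gives the count.

Next, on every examined segment,

$$g\le(1+\eta)m+\rho_i. \tag{5}$$

For short pieces, and when $\bar\varepsilon=\nu$, this follows from (4). On any other settled piece $g$ is monotone. Let $g_-$ be its smaller endpoint value. The tangent plane at that endpoint gives $m\ge g_-$ on the piece, while $g+\rho\le(1+\eta)(g_-+\rho)$. This proves (5).

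If $2\|y\|\le\nu$, take $b=1/2$ and use (4). Otherwise choose a radius $d\in[2\|y\|,3\|y\|]$ and a vector $w$ satisfying (3). Since $\frac65d\tan\alpha\le15\theta\alpha=\bar\varepsilon$, the ray through $y$ meets the corresponding segment. The intersection has norm between $d$ and $6d/(5\cos\alpha)\le4\|y\|$. It therefore equals $y/b$ for some $b\in[1/4,1/2]$. Multiply (5) by $b$. ∎

**Lemma 3.2.** *Step 5 is executed at most $(R/\theta)^{2/3}$ times in a phase. Each execution takes $O(\Lambda^4)$ gradient steps.*

**Proof.** The sets $\mathcal K_t$ are convex and nested, so

$$\|x_t-x_{t-1}\|^2\le\|x_t\|^2-\|x_{t-1}\|^2.$$

Thus $\sum_t\|x_t-x_{t-1}\|^2\le4R^2$.

Suppose Step 5 is executed for $t=1,\dots,T$. For these $t$, one of the first two terms attains the minimum defining $\beta_t$. Hence

$$\beta_t^{-2}\le\tfrac14\beta_{t-1}^{-2}+\|x_t-x_{t-1}\|^2/\theta^2 .$$

Summing gives $\sum_{t\le T}\beta_t^{-2}\le16R^2/(3\theta^2)$. Since $\sum_{t\le T}\beta_t\le1/4$, Hölder's inequality yields

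$$T\le\Big(\sum_{t\le T}\beta_t\Big)^{2/3}\Big(\sum_{t\le T}\beta_t^{-2}\Big)^{1/3}\le(R/\theta)^{2/3}.$$

Finally, $|\Xi|=O(\Lambda)$, $|Z|=O(\Lambda^2)$ and $|\mathcal W_{1/2}|=O(\Lambda)$. ∎

The next lemma is the main step. Once an agent's projection has moved a distance $\|y\|$, the common grid makes its model reliable for any further move of comparable length.

**Lemma 3.3.** *Suppose Step 5 has been executed at $z_s$ and $y=Az_s\ne0$. Let $\|y'\|\le12\|y\|$, $b\ge1/2$, $\beta>0$ and $b'=b+\beta+\gamma\le1$. Then*

$$\tilde g(y',b')\le\tilde g(y,b)+\tilde m^{s+1}(y'-y,\beta)+\gamma g(0)+\rho_i .$$

**Proof.** Apply (3) to a vector perpendicular to $y$. This gives $w\in\mathcal W_{1/2}$ such that the angle between $y$ and $\bar w=Aw$ has sine at least $\cos(1/2)>6/7$. Write

$$y'/b'=\xi y+\zeta\bar w.$$

We have $\|y'/b'\|\le24\|y\|$ and $\|y\|\le R/2$. Hence $|\xi|\le28$ and $|\zeta|\le14R$.

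We round both coefficients at random, without bias. Choose $\hat\xi\in\Xi$ with $\mathbb E\hat\xi=\xi$ and $|\hat\xi-\xi|\le h$. If $|\zeta|\ge\nu/2$, choose $\lambda\in[1-h,1+h]$ with $\mathbb E\lambda=1$ and $\lambda\zeta\in Z$. Otherwise take $\lambda=1$. The point $q=\hat\xi y+\lambda\zeta\bar w$ is always within $\nu$ of a sampled point, and $\mathbb Eq=y'/b'$.

Put $\mu=\lambda+b'(\hat\xi-\lambda\xi)$ and $\omega=b'-\mu b-\lambda\beta$. Then

$$(b'q,b')=\mu\,(y,b)+\lambda\,(y'-y,\beta)+\omega\,(0,1).$$

Here $|\mu-1|\le30h=\gamma$ and $|\lambda-1|\le\gamma$, so $\omega\ge\gamma(1-b-\beta)\ge0$. Also $\mathbb E\mu=1$ and $\mathbb E\omega=\gamma$. By (4), subadditivity and $m^{s+1}\le g$,

$$b'g(q)\le b'm^{s+1}(q)+\rho_i\le\mu\,\tilde g(y,b)+\lambda\,\tilde m^{s+1}(y'-y,\beta)+\omega g(0)+\rho_i .$$

Take expectations and apply Jensen's inequality on the left. ∎

**Lemma 3.4.** *If a phase ends in Step 4 at $t=T$, then for every agent*

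$$g(Az_T)\le(1+\eta)\Big[\sum_{t\le T}\beta_tm^t(Ax_t)+\tfrac34g(0)\Big]+(H+1)\rho_i .$$

**Proof.** Let $y_t=Az_t$. The rule for $\beta_t$ gives $\|y_1\|\le\theta$ and, for $t\ge2$,

$$\|y_t-y_{t-1}\|\le\beta_t\|Ax_{t-1}\|+\theta\le2\|y_{t-1}-y_{t-2}\|+\theta .$$

Consequently,

$$\|y_t\|\le6\max\{\theta,\|y_0\|,\dots,\|y_{t-1}\|\}. \tag{6}$$

Let $t_1$ be the first time with $\|y_t\|\ge\theta$. If $t_k<T$, let $t_{k+1}$ be the first later time with $\|y_t\|\ge2\|y_{t_k}\|$. In either case, use $T$ if there is no such time.

Let $K$ be the index with $t_K=T$. Since $\|y_t\|\le R/2$, (2) gives $K-1\le H$. By (6),

$$\|y_{t_1}\|\le6\theta,\qquad \|y_{t_{k+1}}\|\le12\|y_{t_k}\|.$$

Put $V_t=\sum_{u\le t}\beta_um^u(Ax_u)$ and $b_k=\frac12+B_{t_k}+(k-1)\gamma\le1$. We claim that

$$\tilde g(y_{t_k},b_k)\le(1+\eta)\big[V_{t_k}+(b_k-B_{t_k})g(0)\big]+k\rho_i. \tag{7}$$

For $k=1$, take $b$ from Lemma 3.1 with $y=y_{t_1}$. Since $b\ge1/4\ge B_{t_1}$, subadditivity gives

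$$\tilde m^1(y_{t_1},b)\le V_{t_1}+(b-B_{t_1})g(0).$$

Combine this with Lemma 3.1 and $\tilde g(y_{t_1},b_1)\le\tilde g(y_{t_1},b)+(b_1-b)g(0)$.

For the induction step, apply Lemma 3.3 with $s=t_k$, $y'=y_{t_{k+1}}$, $b=b_k$ and $\beta=B_{t_{k+1}}-B_{t_k}$. The models increase, so

$$\tilde m^{s+1}(y'-y,\beta)\le V_{t_{k+1}}-V_{t_k}.$$

All terms are nonnegative, and (7) follows.

The lemma follows from (7) at $k=K$ and $g(y_T)\le\tilde g(y_T,b_K)+(1-b_K)g(0)$. ∎

### 3.2 Convergence Analysis for $r=2$

**Theorem 3.1.** *`SurveyLevel` is deterministic and $\varepsilon$-agreeing. On every two-dimensional instance it returns $c$ with $f(c)-f^*\le\tau$ after*

$$O\big((R/\bar\varepsilon)^{2/5}\Lambda^5\big)=O\big(\min\{(R/\varepsilon)^{2/5},\,Q^{1/5}\}\,\Lambda^6\big)$$

*gradient steps.*

**Proof.** A phase ending in Step 2 at least halves the gap.

Suppose a phase ends in Step 4. Then $z_T\in\mathcal X$ by convexity, and

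$$\ell(z_T)=\sum_t\beta_t\ell(x_t)+\tfrac34\ell(0)\ge0.$$

Add this identity to the inequalities of Lemma 3.4. Using $x_t\in\mathcal K_t$, (2) and $G>\tau$, we obtain

$$f(z_T)\le\frac{15}{14}\Big[\frac14\cdot\frac G2+\frac34G\Big]+\frac\tau{32}\le\frac{31}{32}G .$$

So there are $O(\Lambda)$ phases. By Lemmas 3.1 and 3.2, each takes

$$O\big(\Lambda^4[\theta/\bar\varepsilon+(R/\theta)^{2/3}]\big)$$

steps. Both terms in the brackets equal $(R/\bar\varepsilon)^{2/5}$. The second bound follows from $(R/\nu)^{2/5}=O((\Lambda Q)^{1/5})$. ∎

### 3.3 Convergence Analysis for $r=1$

For one-dimensional costs, a piecewise linear approximation in the spirit of [6] gives a Q-linear rate with an absolute contraction factor.

**Theorem 3.2.** *For one-dimensional instances there is a deterministic $0$-agreeing algorithm whose iterations take $O(\Lambda)$ gradient steps each. While $f(c)-f^*>\tau$, each iteration multiplies this residual by at most $5/8$. Thus $O(\Lambda^2)$ steps suffice.*

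**Proof.** Fix $w$ with $1/(4n)\le|A_iw|\le4n$ for all $i$. A standard Gaussian vector has this property with positive probability.

Translate the current point $c\in\mathcal X$ to the origin. Evaluate at $0$ and at $\pm2^kw$ for all integers $k$ with $\nu/(8n)\le2^k\le8nR$. Let $\underline\phi_i$ be the maximum of the resulting tangent lines. Let $x$ minimize $\sum_i\underline\phi_i(A_ix)$ on $\mathcal X$, and move to $x/2$. The minimum of this model is at most $f^*$.

Put $y=A_ix$. If $|y|\ge\nu$, then $sy$ was sampled for some $s\in[1/2,1]$. Hence $\phi_i(sy)\le(1-s)\phi_i(0)+s\underline\phi_i(y)$, and convexity gives

$$\phi_i(y/2)\le\tfrac12\phi_i(0)+\tfrac12\underline\phi_i(y).$$

If $|y|<\nu$, smoothness gives the same inequality with an added error $L_{f_i}\nu^2/8$. Summing over $i$,

$$f(x/2)-f^*\le\tfrac12(f(0)-f^*)+\tau/8.$$

Starting from the center of $\mathcal X$, the initial residual is at most $L_fR^2/2$. ∎

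## 4. Lower Bound for $\varepsilon$-Agreeing Algorithms

We hide a chain of costs among many decoys. An agent on the chain looks like a decoy except in a thin cone, and no common point lies in many of these cones.

### 4.1 Construction

Fix $r\in\{2,3\}$ and an integer $T\ge1$. Set

$$N=16T,\quad \delta=\frac1{7\lceil(2^{12}T)^{1/(r-1)}\rceil},\quad \chi=(7\delta)^{r-1}\le\frac1{2^{12}T},\quad W=\frac{9N^3}{\delta^2},\quad p=NW.$$

Divide the $p$ coordinates into $N$ layers of size $W$.

Lemma 6.2 provides matrices $M_1,\dots,M_J\in\mathbb R^{(r-1)\times p}$, where $J=O((p/\delta^2)^{r-1})$. Their entries have modulus at most $1/(2\sqrt p)$. For every $x\in\mathbb R^p$, the sets

$$S_a(x)=\{j:\|M_jx\|_\infty<2\delta|x_a|\}\qquad\text{satisfy}\qquad\sum_{a=1}^p|S_a(x)|\le\chi pJ. \tag{8}$$

On $\mathbb R^{r-1}\times\mathbb R$, define

$$h_0(u,v)=\max\{0,\|u\|_\infty/\delta-2\},\qquad h_1(u,v)=\max\{h_0(u,v),\,v-4\}.$$

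Let $\psi_k(u,v)$ be the average of $h_k$ over the cube of half-side $\delta$ centered at $(u,v)$. These functions are convex, with $\psi_1\ge\psi_0$ and $\psi_k\ge h_k\ge0$.

Each $h_k$ is $1/\delta$-Lipschitz. Two such cubes whose centers differ by $e$ have symmetric difference of volume at most $2(2\delta)^{r-1}\|e\|_1$. Hence $\nabla\psi_k$ is $\sqrt r/\delta^2$-Lipschitz.

Between each pair of consecutive layers, draw an independent uniform perfect matching. Give each matched pair $(a,a')$ an independent uniform label $j\in\{1,\dots,J\}$, and call $(a,a',j)$ a *link*. Fix a coordinate $a_1$ in the first layer. Following the links from it gives the *main chain* $a_1,\dots,a_N$.

The agents are as follows.

- One agent has cost $-x_{a_1}$.
- For each $a$ in the last layer, one agent has cost $\psi_1(0,x_a)$.
- For every triple $(a,a',j)$ with $a'$ in the layer after that of $a$, one agent has cost $\psi_k(M_jx,\,x_a-x_{a'})$. Here $k=1$ if the triple is a link, and $k=0$ otherwise.

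Each cost depends on at most $r$ linear forms, and these forms do not depend on the links. So the matrices $A_i$ can be fixed in advance.

The map $x\mapsto(M_jx,x_a-x_{a'})$ has squared norm at most $5/2$, so each $L_{f_i}\le5/\delta^2$. The number of agents is $O(NW^2J)$, which is $O(T^{19})$ for $r=2$ and $O(T^{21})$ for $r=3$. In both cases $\sum_iL_{f_i}=O(T^{22})$.

### 4.2 Supporting Lemmas

**Lemma 4.1.** *We have $f^*=-4N$, attained at a point of norm at most $5N^{3/2}$.*

**Proof.** Use $\psi_1(u,v)\ge v-4$ for the main chain and its last-layer agent, and drop the other nonnegative costs. The sum telescopes to give $f\ge-4N$.

Let $x^*_{a_t}=5(N+1-t)$, with all other coordinates zero. Then $\|x^*\|\le5N^{3/2}$ and $\|M_jx^*\|_\infty\le5N^2/(2\sqrt p)\le\delta$. For $\|u\|_\infty\le\delta$ we have

$$\psi_0(u,v)=0,\qquad \psi_1(u,0)=0,\qquad \psi_1(u,5)=1.$$

Links off the main chain have both endpoints off it. Hence $f(x^*)=-5N+N$. ∎

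**Lemma 4.2.** *Let $\|x-\bar x\|\le\delta$ and $j\notin S_a(\bar x)\cup S_{a'}(\bar x)$. Then the value and gradient of agent $(a,a',j)$ at $x$ do not depend on whether the triple is a link.*

**Proof.** Since $\psi_1\ge\psi_0$, equal values imply equal gradients. Suppose the values differ at $(u,v)=(M_jx,x_a-x_{a'})$. Then $v'-4>\|u'\|_\infty/\delta-2$ at some point $(u',v')$ of the averaging cube. It follows that $\|u\|_\infty<\delta(v-1+\delta)$.

The rows of $M_j$ have norm at most $1/2$, and $\delta\le1/6$. Therefore

$$\|M_j\bar x\|_\infty<\delta\big(\bar x_a-\bar x_{a'}-\tfrac12+3\delta\big)\le2\delta\max\{|\bar x_a|,|\bar x_{a'}|\}.$$

This contradicts the assumption on $j$. ∎

Now fix a deterministic $\delta$-agreeing algorithm with at most $T-1$ steps. Treat its output $\hat x$ as one more common point. We keep label sets $\bar S_a$, initially empty. After each common point $\bar x$, we apply three rules in order.

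1. Add $S_a(\bar x)$ to $\bar S_a$. If now $|\bar S_a|>J/4$, replace $\bar S_a$ by the set of all labels.
2. Disclose every link $(a,a',j)$ with $j\in\bar S_a\cup\bar S_{a'}$.
3. If more than half the links of a matching are disclosed, disclose the whole matching.

By Lemma 4.2, the history of disclosures determines all answers received by the algorithm. It therefore determines the next common point.

**Lemma 4.3.** *The expected number of disclosed links on the main chain is at most $N/8$.*

**Proof.** *The conditional distribution.* A configuration is consistent with a history exactly when it contains the disclosed links and each of its other links has $j\notin\bar S_a\cup\bar S_{a'}$. Indeed, by induction over the steps, any such configuration triggers the same disclosures. Given the history, the labelled matchings are therefore independent, and each is uniform among its consistent completions.

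Call a coordinate *free* in a matching if its link there is undisclosed. A free coordinate has $|\bar S_a|\le J/4$. So every pair of free coordinates on opposite sides has between $J/2$ and $J$ permitted labels.

Exchanging the partners of two free coordinates thus changes the probability of an unlabelled matching by a factor of at most $4$. An unfinished matching has at least $W/2$ free coordinates on each side. For free $a,a'$ we conclude that

$$\Pr(a\text{ is matched to }a'\mid\text{history})\le8/W. \tag{9}$$

*All links.* Let $\Delta_a$ be the growth of $|\bar S_a|$ in one step. Condition on the earlier history and on the unlabelled matchings. Rule 2 then discloses a hidden link between $a$ and $a'$ with probability at most $2(\Delta_a+\Delta_{a'})/J$.

Each coordinate lies on at most two links. By (8) and Rule 1, the growths sum to at most $4\chi pJT$ over the run. So Rule 2 discloses at most $16\chi pT$ links in expectation. Rule 3 at most doubles this, to $32\chi pT$.

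*The main chain.* Before a step, let the first hidden link of the main chain, if any, leave $a_t$. Both $t$ and $a_t$ are determined by the history.

Condition also on all labelled matchings from layer $t+1$ onward. This fixes which of their links are disclosed in the step. Each such link lies on the path from exactly one coordinate of layer $t+1$. By independence and (9), it belongs to the main chain with probability at most $8/W$.

The link leaving $a_t$ contributes at most one further disclosure per step. The expected total is therefore at most

$$T+\frac8W\cdot32\chi pT=T+256\chi TN\le\frac N{16}+\frac N{16}.\qquad∎$$

### 4.3 The Lower Bound

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $r\in\{2,3\}$, $e_2=2/5$, $e_3=1/2$, and*

$$T=\Big\lfloor c_0\min\big\{(R/\varepsilon)^{e_r},\ Q^{1/24},\ n^{1/21}\big\}\Big\rfloor .$$

*For every randomized $\varepsilon$-agreeing algorithm with fewer than $T$ gradient steps, there is an $r$-dimensional instance with $p=O(T^6)$ on which $f(\hat x)-f^*>\tau$ with probability at least $3/4$.*

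**Proof.** We may assume $T\ge1$. First work in the units of Subsection 4.1, with a deterministic $\delta$-agreeing algorithm.

By Lemma 4.3 and Markov's inequality, with probability at least $3/4$ fewer than $N/2$ links of the main chain are disclosed. Its first hidden link $(a_t,a_{t+1},j)$ then has $t\le N/2$. Since $j\notin S_{a_t}(\hat x)$, this link costs at least $2|\hat x_{a_t}|-2$ at the output. Telescoping over the earlier links gives

$$f(\hat x)\ge-\hat x_{a_t}-4(t-1)+2|\hat x_{a_t}|-2>-2N.$$

By Lemma 4.1, $f(\hat x)-f^*>2N$. For a randomized algorithm, averaging over its random bits gives a fixed configuration with the same failure probability.

Now multiply lengths by $R/(5N^{3/2})$ and values by $\tau/N$. Add agents with zero cost if necessary. The construction meets the prescribed parameters provided that

$$\frac R\varepsilon\ge\frac{5N^{3/2}}\delta=\Theta\big(T^{3/2+1/(r-1)}\big),\qquad Q\ge CT^{24},\qquad n\ge CT^{21},$$

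for an absolute constant $C$. These conditions hold when $c_0$ is small enough. ∎

Theorems 3.1 and 4.1 together give the main conclusion.

**Corollary 4.1.** *Let $0<\varepsilon\le R$ and $n,Q\ge(R/\varepsilon)^{10}$. Consider $\varepsilon$-agreeing algorithms that reach accuracy $\tau$ with probability at least $1/2$ on every two-dimensional instance, in every dimension $p$. Their optimal number of gradient steps lies between $\lfloor c_0(R/\varepsilon)^{2/5}\rfloor$ and $O((R/\varepsilon)^{2/5}\Lambda^5)$.*

**Remark 2.** The hard costs have bounded gradients. The bound also holds for a variant with a strongly convex sum, the other setting of [1]. Before rescaling, add $p$ agents with costs $\sigma x_a^2/2$, where $\sigma=1/(25N^2)$. They reveal nothing, and the new minimizer has norm at most $\|x^*\|$. The optimal value rises by at most $N/2$, so the error still exceeds $N$. The condition number is $O(T^{24})$.

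**Remark 3.** Take $\varepsilon=0$ and $n=\lceil Q\rceil$. For $r=2$, the complexity then lies between $\Omega(Q^{1/24})$ and $\tilde O(Q^{1/5})$. So the linear rate of Theorem 3.2 cannot extend to two-dimensional costs. We do not determine the exponent of $Q$, and we give no matching upper bound for $r=3$.

## 5. Conclusion

In this article, we studied the cost of evaluating all gradients within $\varepsilon$ of a common point, for smooth convex costs on known low-dimensional subspaces. One-dimensional costs need only polylogarithmically many gradient steps. Two-dimensional costs need $(R/\varepsilon)^{2/5}$ steps in the worst case, up to logarithmic factors, once $n$ and $Q$ are polynomially large in $R/\varepsilon$. In that regime the agreement tolerance determines the gradient complexity, whatever consensus protocol is used.

## 6. Appendix

**Lemma 6.1.** *For $r=2$ and $0<\alpha\le1$, there is a set $\mathcal W_\alpha$ of size $O(\alpha^{-1}\log(2n/\alpha))$ satisfying (3).*

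**Proof.** Cut the annulus $1\le\|y\|\le6/5$ into $\lceil2\pi/\alpha\rceil$ equal sectors. For a standard Gaussian $w$, each $A_iw$ is a standard Gaussian in the plane. It falls in a given sector with probability $\Omega(\alpha)$.

By a union bound, the stated number of independent vectors hits every sector of every agent with positive probability. A successful set depends only on the known matrices, so it can be fixed in advance. ∎

**Lemma 6.2.** *Matrices $M_j$ with the properties stated in Subsection 4.1 exist.*

**Proof.** We use two published results.

- Every hyperplane section of $[-\frac12,\frac12]^p$ has $(p-1)$-dimensional volume at most $\sqrt2$ [14].
- For any probability measure on $\mathbb R^p$, there are $J_0=O(p/\delta^2)$ points in its support whose empirical measure is within $\delta/2$ of it on every halfspace. This follows from [15, Theorem 8.3.23], since halfspaces have VC dimension $p+1$.

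Apply the second result to the uniform measure on $p^{-1/2}[-\frac12,\frac12]^p$. A slab is the difference of two nested halfspaces. So for $x\ne0$, the fraction of the chosen points $b$ with $|b^\top x|<2\delta|x_a|$ is at most

$$s_a=\delta\big(4\sqrt{2p}\,|x_a|/\|x\|+1\big).$$

By Minkowski's inequality, $\big(p^{-1}\sum_as_a^2\big)^{1/2}\le(4\sqrt2+1)\delta\le7\delta$.

Take as the $M_j$ all ordered $(r-1)$-tuples of chosen points, written as rows. Then $|S_a(x)|\le Js_a^{r-1}$. Since $r-1\le2$, summing over $a$ gives (8). For $x=0$, all the sets are empty. ∎

## References

[1] V. Khatana, G. Saraswat, S. Patel and M. V. Salapaka, "Gradient-Consensus: Linearly convergent distributed optimization algorithm over directed graphs," arXiv:1909.10070.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] D. Jakovetić, J. Xavier and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Trans. Automatic Control*, vol. 59, 2014.

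[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[5] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675.

[6] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, 1990.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811.

[8] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, "Acceleration with a ball optimization oracle," arXiv:2003.08078.

[9] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, "New variants of bundle methods," *Math. Programming*, vol. 69, 1995.

[10] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Math. Programming*, vol. 149, 2015.

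[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655.

[13] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Computing*, vol. 22, 1993.

[14] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, 1986.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
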